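# Approximate Secrecy Sum Capacity of the Gaussian Two-Way Wiretap Channel With Residual Self-Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the scalar Gaussian two-way wiretap channel when each user's transmission disturbs its own receiver. The disturbance is memoryless Gaussian noise whose variance is an arbitrary nondecreasing function of the amplitude being sent, so ideal full duplex and half duplex are the extreme cases. We show that the strong secrecy sum capacity, over all adaptive codes, is the logarithm of the number of steps of a simple recursion, up to an additive gap. The gap does not depend on the powers or on the self-interference, and it is below 11 nats when both eavesdropper gains are at least one. If both residuals are proportional to the transmitted signals, however small the factors, the capacity at power $\rho$ drops from $\frac12\ln\rho+O(1)$ to $\ln\ln\rho+O(1)$, while Gaussian codebooks with Gaussian jamming achieve only a bounded rate. In this case we also identify the constant term, up to an error that vanishes as one user's normalized residual becomes small, both absolutely and relative to the other's.

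## I. INTRODUCTION

A receiver that can transmit while it listens can create the noise on which wiretap coding [1], [2] relies. Tekin and Yener [3] developed this idea for the two-way wiretap channel. El Gamal *et al.* [4] and He and Yener [5] added key exchange, and [5] gave an outer bound for adaptive codes. Pierrot and Bloch [6] established strong secrecy and enlarged the Gaussian region by distilling keys from the jamming noise. Chen and Hayashi [7] give a more recent treatment of adaptive coding.

The Gaussian results of [6] require each user to subtract its own signal perfectly. Its authors note that full duplex may be hard to realize, and they leave half duplex for future work. We ask how much of the secrecy survives imperfect subtraction, and how far their strategies can then be improved.

Secrecy rates under residual self-interference have been optimized for Gaussian signals [8], [9]. Zlatanov *et al.* [10] found the capacity of a two-hop relay channel, without secrecy, when the residual depends on the instantaneous amplitude. Our model generalizes their description of the residual. The closest work on secrecy is by Nikoloska *et al.* [11], who bound the secrecy capacity of a wirelessly powered full-duplex link. We know of no matching bounds for the two-way channel. The outer bound of [5] remains valid, but it ignores the residual and grows like $\frac12\ln\rho$.

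We obtain the following results.

- *Approximate capacity.* For all nondecreasing self-interference profiles, we determine the secrecy sum capacity within a gap that depends only on the smaller eavesdropper gain. Hence no adaptive code improves the sum rate of the general inner bound of [6] by more than this gap.
- *Growth laws.* If the residual amplitude is proportional to $|x|^\lambda$ at both users, the capacity grows like $\frac{1-\lambda}{2}\ln\rho$ for $\lambda<1$, like $\ln\ln\rho$ for $\lambda=1$, and like $\ln\ln\ln\rho$ for $\lambda>1$.
- *Unbounded gain over Gaussian signals.* For $\lambda\ge1$, the Gaussian strategy of [6, Section V] has bounded rate, even with key exchange and key generation.

Our scheme hides the amplitude of the jamming. It extends the secret listen-or-jam schedule of Lai, El Gamal and Poor [12] and the randomized powers of [4], and it signals on binary digits as in [13]. The converse uses the auxiliary-receiver method of Gohari and Anantharam [14] and Gohari and Kramer [15]. Our contribution is a choice of digits and an auxiliary receiver that match for every profile. Log-uniform amplitudes and double-logarithmic growth are familiar from noncoherent fading [16]. Here the slow growth is due to secrecy alone, since either link carries $\frac12\ln(1+\rho)$ when its receiver is silent.

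Section II defines the model. Sections III and IV prove the inner and outer bounds. Section V treats power-law residuals, and Section VI lists what remains open.

## II. PROBLEM STATEMENT

*Notation:* Rates are in nats, $\mathsf h$ is differential entropy, and $\mathsf C(x)=\frac12\ln(1+x)$. For an integer-valued $F$, comparison with the law $2^{-|f|}/3$ and with a geometric law gives
$$H(F)\le\ln3+\mathbb E|F|\ln2,\qquad H(|F|)\le1+\ln(1+\mathbb E|F|).\tag{1}$$

*Definition 1:* A *profile* is a nondecreasing function $\eta:[0,\infty)\to[1,\infty]$ with $\eta(0)=1$. Given profiles $\eta_1,\eta_2$ and gains $h_1,h_2>0$, Alice sends $X_1$ and Bob sends $X_2$. Alice, Bob and Eve observe, respectively,
$$Y_1=X_2+\eta_1(|X_1|)N_1,\quad Y_2=X_1+\eta_2(|X_2|)N_2,\quad Z=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N_e.$$
The noises are standard Gaussian, independent of each other and over time. An output is erased when its profile takes the value $\infty$.

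The case $\eta_j\equiv1$ is the Gaussian channel of [6]. An i.i.d. Gaussian error of variance $\kappa_j$ in the self-interference gain gives $\eta_j(x)^2=1+\kappa_jx^2$. Half duplex corresponds to $\eta_j(x)=\infty$ for $x>0$.

*Definition 2:* In a code of length $n$, user $j$ computes each input from its uniform message $M_j$, its local randomness and its past outputs, subject to $\frac1n\sum_i\mathbb EX_{j,i}^2\le\rho_j$. The messages and local sources of randomness are mutually independent. A pair $(R_1,R_2)$ is achievable if the decoding error probability $P_e$ and the leakage $I(M_1M_2;Z^n)$ can both be made to vanish. The supremum of $R_1+R_2$ is the *secrecy sum capacity* $C_\Sigma$.

It is convenient to measure the inputs at Eve's antenna. Let $U_j=\sqrt{h_j}X_j$, so that $Z=U_1+U_2+N_e$. After scaling, Bob observes $U_1+\nu_1(|U_2|)N_2$ and Alice observes $U_2+\nu_2(|U_1|)N_1$, where
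$$\nu_1(t)=\sqrt{h_1}\,\eta_2(t/\sqrt{h_2}),\qquad\nu_2(t)=\sqrt{h_2}\,\eta_1(t/\sqrt{h_1}).$$
We set $P=\min(h_1\rho_1,h_2\rho_2)$ and $h_0=\min(h_1,h_2)$. Note that $\nu_j\ge\sqrt{h_0}$.

*Definition 3:* *Ladder* $j$ is the sequence
$$t_0=0,\qquad t_{k+1}=t_k+\nu_j(t_k),$$
whose finite terms are called *rungs*. Let $L_j$ be the number of its rungs in $[0,\sqrt P]$, and let $L=L_1+L_2\ge2$.

Our main result combines Propositions 1 and 2 below.

*Theorem 1:* For all profiles, gains and powers,
$$\ln L-7\;\le\;C_\Sigma\;\le\;\ln L+3.4+\mathsf C(1/h_0).$$

## III. COOPERATIVE JAMMING AT A HIDDEN AMPLITUDE

### A. Jamming Under Self-Interference

When Bob jams, he destroys the low binary digits of Alice's signal for Eve, and he may destroy as many for himself. He keeps one advantage: he knows where the damage ends. Alice should place information only on digits that let him use this knowledge.

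We need one coding theorem. On a memoryless wiretap channel with finite input $V$, legitimate output $O$ and eavesdropper output $Z$, all rates below $I(V;O)-I(V;Z)$ are achievable with strong secrecy [2], [17].

Let Alice generate $U=U_1$ from $V$ through a prefix channel, and let Bob send independent i.i.d. noise $D=U_2$. Write $Y=U+\nu_1(|D|)N_2$ and $S=U+D$. Since $Z$ is a noisy version of $S$, Alice achieves
$$R=I(V;YD)-I(V;S)=H(V|S)-H(V|YD).\tag{2}$$
This is the strategy of [6, Corollary 1] with a constant codeword for Bob. The power constraints hold if $|U|,|D|\le\sqrt P$.

### B. Achievable Rates

*Proposition 1:* One of the users achieves a secrecy rate of at least $\ln L-7$ with a non-adaptive code.

*Proof:* By symmetry, assume $L_1\ge L_2$, and write $\nu=\nu_1$.

*Choice of digits:* Let $b_0=0$. Given $b_k$, let $r_k$ be the least number of the form $2^a$, $a\in\mathbb Z$, that is at least $\nu(b_k)$, with $r_k=\infty$ if $\nu(b_k)=\infty$. Set
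$$b_{k+1}=\max(2b_k,r_k).$$
Let $m$ be the largest index with $b_m\le\sqrt P$, and define
$$a_k=\#\{1\le i\le k:\ b_i\ge r_k\},\qquad\Omega=\sum_{k=0}^m2^{a_k}.$$
Thus $a_k$ counts the selected digits that jamming of size $b_k$ hides from Eve but not from Bob.

*Lemma 1:* (Counting) $L_1\le2\Omega$.

*Proof:* See Appendix A. ∎

*Input distributions:* If $m=0$, then $L\le4$ and there is nothing to prove. Otherwise, let $U$ be uniform on $[0,b_m)$, and let
$$V=(v_1(U),\dots,v_m(U)),\qquad v_i(x)=\lfloor2x/b_i\rfloor\bmod2.$$
Bob draws $K\in\{0,\dots,m\}$ with $\mathbb P(K=k)=2^{a_k}/\Omega$. He then draws $D$ uniformly on $[0,b_K)$, with $D=0$ if $K=0$.

*Lemma 2:* (Equivocations) With these inputs,
$$H(V|YD)\le\mathbb E(K-a_K)\ln2+\ln3+1.6\ln2,$$
$$H(V|S)\ge\mathbb E(K)\ln2+H(K)-\ln24.$$

*Proof:* See Appendix B. ∎

*Conclusion:* Since $H(K)+\mathbb E(a_K)\ln2=\ln\Omega$, the rate (2) is at least $\ln\Omega-5.4$. By Lemma 1, $\Omega\ge L/4$, and $5.4+\ln4<7$. ∎

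*Remark:* Key exchange [4], [5] shares a one-directional secrecy rate $R>0$ between the users. Let $\Gamma=\min_j\mathsf C(\rho_j)$. During a fraction $\Gamma/(\Gamma+R)$ of the time, the sender transmits a message and a key secretly. It then stays silent while the other user transmits under a one-time pad. This adds no leakage, and it achieves all pairs with
$$R_1+R_2<\frac{R\Gamma}{\Gamma+R},\quad\text{where}\quad\frac{R\Gamma}{\Gamma+R}\ge R-\frac{R^2}{\Gamma}.\tag{3}$$

## IV. OUTER BOUND FOR ADAPTIVE CODES

### A. An Auxiliary Receiver

We construct a fictitious receiver that knows the smaller input about as well as its intended receiver does, together with a noisy copy of the larger input. Little can be kept secret from this receiver. Eve sees the sum of the inputs, so she mainly lacks the description of the smaller one.

Fix $\omega>0$ and thresholds $0=s_0<s_1<\cdots$ that tend to $\infty$ or end with $\infty$. Bob's *level* is the index $k$ for which $|U_2|\in[s_k,s_{k+1})$. Alice's level is defined in the same way from $|U_1|/\omega$. The user with the lower level is *quiet* and the other is *loud*; in a tie, Bob is quiet. The *label* $Q$ consists of the lower level $W$, the identity of the quiet user, and the sign of its input.

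To each label $q$ we attach four positive numbers:

- $d_q$, the length of the interval to which $q$ confines the quiet input;
- $\alpha_q$ and $\beta_q$, lower bounds on the noise standard deviations of the legitimate links carrying the loud and the quiet input, respectively, valid whenever $Q=q$;
- a free parameter $\tau_q$.

The *cost* of $q$ is
$$c_q=\mathsf C\Big(\frac{\tau_q^2}{\alpha_q^2}\Big)+\mathsf C\Big(\frac{d_q^2}{4\beta_q^2}\Big)+e_q,\qquad e_q=\sup_\xi\mathsf h\Big(\xi+\sqrt{1+\tau_q^2}\,N\Big)-\tfrac12\ln(2\pi e\tau_q^2).$$
Here $\xi$ ranges over random variables in an interval of length $d_q$, and $N$ is an independent standard Gaussian. We allow $d_q=\infty$ only if both legitimate outputs are erased when $Q=q$, and we then set $c_q=e_q=0$.

Since $\operatorname{Var}\xi\le d_q^2/4$, the choice $\alpha_q=\beta_q=\tau_q\ge d_q$, when valid, gives
$$c_q\le\mathsf C(1)+\mathsf C(\tfrac14)+\mathsf C(\tfrac14+\tau_q^{-2}).\tag{4}$$

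*Lemma 3:* (Auxiliary receiver) Every code satisfies
$$(1-P_e)H(M_1M_2)\le I(M_1M_2;Z^n)+\ln4+\sum_{i=1}^n\big(H(Q_i)+\mathbb Ec_{Q_i}\big).$$

*Proof:* See Appendix C. ∎

### B. Sum-Rate Bound

*Proposition 2:* $C_\Sigma\le\ln L+3.4+\mathsf C(1/h_0)$.

*Proof:* Take $\omega=1$, and let the thresholds be the rungs of both ladders, merged in increasing order.

*Costs:* At level $k$ both amplitudes are at least $s_k$. The last rung $t\le s_k$ of ladder $j$ is followed by $t+\nu_j(t)\le s_k+\nu_j(s_k)$. Hence
$$d_q=s_{k+1}-s_k\le\min(\nu_1(s_k),\nu_2(s_k)).$$
If $d_q=\infty$, both outputs are erased. Otherwise we may take $\alpha_q=\beta_q=\tau_q=\max(d_q,\sqrt{h_0})$, and (4) gives
$$c_q\le\mathsf C(1)+2\mathsf C(\tfrac14)+\mathsf C(1/h_0)\le0.57+\mathsf C(1/h_0).\tag{5}$$

*Entropy of the label:* Let $\phi_j$ be the piecewise linear function that equals $k$ at rung $t_k$ of ladder $j$ and is constant after the last rung, if there is one. Its slopes $1/\nu_j(t_k)$ are nonincreasing, so $\phi=\phi_1+\phi_2$ is concave and nondecreasing. Also $\phi(\sqrt P)\le L$.

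Let $T_i=\min(|U_{1,i}|,|U_{2,i}|)$. Then $W_i\le\phi(T_i)$, and the power constraints give $\frac1n\sum_i\mathbb ET_i\le\sqrt P$. By Jensen's inequality, $\frac1n\sum_i\mathbb EW_i\le L$. By (1) and $L\ge2$,
$$\frac1n\sum_iH(Q_i)\le\ln4+1+\ln(1+L)\le\ln L+1+\ln6.$$
Since $0.57+1+\ln6<3.4$, Lemma 3 completes the proof. ∎

*Remark:* The proof needs only weak secrecy. The term $\mathsf C(1/h_0)$ cannot be dropped. Indeed, under ideal full duplex with equal gains $h_0$ and equal powers $\rho\to\infty$, the sum rate $2\mathsf C(\rho)-\mathsf C(2h_0\rho)$ of [3], [6] exceeds $\ln L$ by $\frac12\ln(1/(8h_0))+o(1)$.

## V. POWER-LAW SELF-INTERFERENCE

In this section $\rho_1=\rho_2=\rho$. The gains and profiles are fixed as $\rho\to\infty$. For $\kappa_1,\kappa_2>0$, the *normalized residuals* $\sigma_1,\sigma_2>0$ are given by
$$\sigma_1^2=\kappa_2h_1/h_2,\qquad\sigma_2^2=\kappa_1h_2/h_1.$$

### A. Growth of the Capacity

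*Corollary 1:* $C_\Sigma$ is unbounded in $\rho$ if and only if at least one profile is finite everywhere. If $\eta_j(x)^2=1+\kappa_jx^{2\lambda}$ for $j=1,2$, then
$$C_\Sigma=O(1)+\begin{cases}\frac{1-\lambda}2\ln\rho,&0<\lambda<1,\\ \ln\ln\rho,&\lambda=1,\\ \ln\ln\ln\rho,&\lambda>1.\end{cases}$$
For $\lambda\ge1$, every pair with $R_1+R_2\le C_\Sigma-O(1)$ is achievable.

*Proof:* A ladder has infinitely many rungs exactly when its function $\nu_j$ is finite everywhere, which gives the first claim. For power laws, $\nu_j(t)/t^\lambda$ has a positive limit.

- If $\lambda<1$, then $t_{k+1}^{1-\lambda}-t_k^{1-\lambda}$ has a positive limit, so $L=\Theta(\rho^{(1-\lambda)/2})$.
- If $\lambda=1$, then $t_{k+1}/t_k\to1+\sigma_j$, so $L=\Theta(\ln\rho)$.
- If $\lambda>1$, then $\ln t_{k+1}/\ln t_k\to\lambda$, so $L=\Theta(\ln\ln\rho)$.

Now apply Theorem 1. For $\lambda\ge1$, the loss $R^2/\Gamma$ in (3) vanishes. ∎

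### B. Gaussian Signals Saturate

Call a public random code *Gaussian* if every input symbol, averaged over the ensemble, is a centered Gaussian variable. The variances may depend on time, and the symbols may depend on each other arbitrarily. The strategy of [6, Section V] is of this kind. A fresh Gaussian codebook in each block, followed by Gaussian prefix noise, produces Gaussian inputs whatever messages, keys or reconciliation data select the codewords.

*Proposition 3:* Suppose $\eta_j(x)^2\ge\kappa_jx^2$ for $j=1,2$, and let $\gamma=\sum_j1/\ln(1+\sigma_j)$. At every power, Gaussian codes with vanishing average error probability and leakage satisfy
$$R_1+R_2\le\ln(1+\gamma)+5+\mathsf C(1/h_0).$$

*Proof:* Use the labels of Proposition 2 and average Lemma 3 over the code. Conditioning on the code cannot increase $H(Q_i)$, so it suffices to bound this entropy for Gaussian inputs.

Let $T^*$ be the smaller standard deviation of $U_{1,i}$ and $U_{2,i}$. If $T^*=0$, then $W_i=0$. Otherwise let $w^*$ be the level of $T^*$. Consecutive nonzero rungs of ladder $j$ have ratio at least $1+\sigma_j$, so
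$$|W_i-w^*|\le2+\gamma\,|\ln(T_i/T^*)|.$$
For a standard Gaussian $N$,
$$\mathbb E\big|\ln|N|\big|\le\sqrt{2/\pi}+\mathbb E(|N|-1)^+<1.$$
Applying this to both standardized inputs gives $\mathbb E|\ln(T_i/T^*)|\le2$. By (1), $H(Q_i)\le\ln8+1+\ln(3+2\gamma)$. Adding (5) proves the claim. ∎

By Corollary 1, the loss of the Gaussian strategy is therefore unbounded for every $\lambda\ge1$.

### C. The Constant Term

*Proposition 4:* Suppose $\eta_2(x)^2=1+\kappa_2x^2$ and $\eta_1(x)^2\ge\kappa_1x^2$, and define $\chi(\rho)$ by
$$C_\Sigma=\ln\ln\rho-\tfrac12\ln(2\pi e\sigma_1^2)+\chi(\rho).$$
Then $\liminf_{\rho\to\infty}\chi(\rho)\ge0$. If $\sigma_1\le\epsilon^7\min(1,\sigma_2)$ for some $0<\epsilon\le\frac12$, then $\limsup_{\rho\to\infty}\chi(\rho)\le7\epsilon$.

*Remark:* The bounds meet as Bob's cancellation improves with everything else fixed. A half-duplex Alice is allowed.

*Proof:*

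*Lower bound:* Here $\nu_1(t)^2=h_1+\sigma_1^2t^2$. Fix $\theta\in(0,1)$. Let $U$ be uniform on $[-\sqrt P,\sqrt P]$, and let $D$ have density $1/(\mu\,\nu_1(|d|))$ on $|d|\le\theta\sqrt P$, where
$$\mu=\frac2{\sigma_1}\operatorname{arsinh}\big(\sigma_1\theta\sqrt{P/h_1}\big)=(1+o(1))\frac{\ln\rho}{\sigma_1}.$$
Since $\mathsf h(Y|D)\ge\mathsf h(U)$ and $|S|\le(1+\theta)\sqrt P$,
$$I(U;YD)\ge\ln(2\sqrt P)-\tfrac12\ln(2\pi e)-\mathbb E\ln\nu_1(|D|),$$
$$I(U;S)=\mathsf h(S)-\mathsf h(D)\le\ln\big(2(1+\theta)\sqrt P\big)-\ln\mu-\mathbb E\ln\nu_1(|D|).$$
Take for $V$ increasingly fine quantizations of $U$ in (2). This gives $C_\Sigma\ge\ln\mu-\frac12\ln(2\pi e)-\ln(1+\theta)$. Let $\rho\to\infty$ and then $\theta\to0$.

*Labels for the upper bound:* Take $\omega=\epsilon^3$, $s_1=1/\sigma_1$, and $s_{k+1}=(1+\delta)s_k$ for $k\ge1$, where $\delta=\sigma_1/\epsilon^3\le\epsilon$. At level $0$, the choice $\alpha_q=\beta_q=\tau_q=\sqrt{h_0}$ gives finite costs independent of $\rho$.

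At level $k\ge1$, let $w=\sigma_1s_k\ge1$. Bob's noise has standard deviation at least $w$, and Alice's at least $\sigma_2\epsilon^3s_k\ge w/\epsilon^4$.

If Alice is quiet, then $d_q=w$. With $\alpha_q=\beta_q=\tau_q=w$, (4) gives $e^{c_q}\le2.4$.

If Bob is quiet, then $d_q=w/\epsilon^3$. Take $\alpha_q=w$, $\beta_q=w/\epsilon^4$ and $\tau_q=w/\epsilon\ge2$. The first two terms of $c_q$ total at most $\ln(1/\epsilon)+\epsilon$. To bound $e_q$ we use a flat-topped test density, as in [18]. If $\xi$ lies in the interval $\mathcal I$, the density is
$$y\mapsto\frac{\exp(-\operatorname{dist}(y,\mathcal I)/(\epsilon d_q))}{(1+2\epsilon)d_q}.$$
The mean distance from $\xi+\sqrt{1+\tau_q^2}\,N$ to $\mathcal I$ is at most $\sqrt{2(1+\tau_q^2)/\pi}\le\tau_q=\epsilon^2d_q$. Its differential entropy is therefore at most $\ln d_q+3\epsilon$, and
$$c_q\le3\ln(1/\epsilon)-\tfrac12\ln(2\pi e)+4\epsilon.$$
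Since $2.4\sqrt{2\pi e}\,\epsilon^3\le2.5\epsilon$, the four labels of each level $k\ge1$ satisfy
$$\sum_qe^{c_q}\le\frac{2e^{6.5\epsilon}}{\epsilon^3\sqrt{2\pi e}}.\tag{6}$$

*Summation:* Let $P'=\rho\ln\rho$, and let $k(q)$ be the level of $q$. Nonnegativity of divergence gives
$$H(Q_i)+\mathbb Ec_{Q_i}\le\ln\sum_q\frac{e^{c_q}}{1+s_{k(q)}^2/P'}+\mathbb E\ln\Big(1+\frac{s_{W_i}^2}{P'}\Big).$$
Because $s_{W_i}\le|U_{2,i}|$, the time average of the last term is at most $h_2/\ln\rho$. Moreover,
$$\sum_{k\ge1}\frac1{1+s_k^2/P'}=(1+o(1))\frac{\ln\rho}{2\ln(1+\delta)},\qquad\ln(1+\delta)\ge\delta e^{-\epsilon/2}.$$
By (6) and $\epsilon^3\delta=\sigma_1$, the sum over $q$ is at most $(1+o(1))e^{7\epsilon}\ln\rho/(\sigma_1\sqrt{2\pi e})$. Lemma 3 concludes the proof. ∎

## VI. CONCLUSION AND PERSPECTIVES

Counting the rungs of two ladders gives the approximate secrecy sum capacity for every profile between ideal full duplex and half duplex. Proportional residuals at both users remove the logarithmic growth that cooperative jamming provides in the ideal model. Unbounded rates remain possible with non-Gaussian signals.

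Several questions remain. The gap in Theorem 1 is not optimized and is large compared with $\ln\ln\rho$ at practical powers. We have not found the exact constant term for fixed $\sigma_1,\sigma_2$, and Proposition 4 gives no sharp estimate when they are comparable. Finally, the converse assumes a memoryless residual and does not cover self-interference gains that vary slowly enough to be learned.

## APPENDIX A
## PROOF OF LEMMA 1

Since $\sqrt P<b_{m+1}$, it suffices to show that $[b_k,b_{k+1})$ contains at most $2^{a_k+1}$ rungs for each $k\le m$. If $r_k=\infty$, it contains at most one.

Otherwise, let $i\le k+1$ be the least index with $b_i\ge r_k$, so that $a_k=k+1-i$. The number $b_{i-1}<r_k$ is zero or a power of two, so $2b_{i-1}\le r_k$. Also $r_{i-1}\le r_k$, and hence $b_i=r_k$. For $i\le l\le k$ we have $r_l\le r_k\le b_l$, so $b_{l+1}=2b_l$. Therefore
$$b_{k+1}=2^{a_k}r_k.$$
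The rungs in $[b_k,b_{k+1})$ are at least $\nu(b_k)>r_k/2$ apart, so there are at most $2^{a_k+1}$ of them. ∎

## APPENDIX B
## PROOF OF LEMMA 2

We use twice the fact that, if $\zeta$ is uniform modulo $1$, then for every real $y$,
$$\mathbb E\big|\lfloor\zeta+y\rfloor-\lfloor\zeta\rfloor\big|=|y|.\tag{7}$$

*Bob's equivocation:* Given $D$, the index $K$ is independent of $(V,Y)$. Thus $H(V|YD)\le H(V|YK)$.

Fix $K=k$. Exactly $k-a_k$ of the digits have $b_i<r_k$, and they contribute at most $(k-a_k)\ln2$. If other digits exist, then $r_k$ divides $b_m$, and these digits are functions of $\lfloor2U/r_k\rfloor$. Since $\nu(D)\le r_k$, (7) gives
$$\mathbb E\big|\lfloor2Y/r_k\rfloor-\lfloor2U/r_k\rfloor\big|\le2\sqrt{2/\pi}<1.6.$$
By (1), these digits together contribute at most $\ln3+1.6\ln2$.

*Eve's equivocation:* Let $S'=S\bmod b_m$, which is independent of $(K,D)$. Since $S\in[0,2b_m)$,
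$$H(V|S)\ge H(V|S')-\ln2=H(V|S'K)+H(K)-H(K|VS')-\ln2.\tag{8}$$
Given $S'$ and $K=k\ge1$, the residue $U\bmod b_k=(S'-D)\bmod b_k$ is uniform. The first $k$ digits of $V$ are then independent fair bits, so $H(V|S'K)\ge\mathbb E(K)\ln2$.

Let $\hat K$ be the largest $i$ with $v_i(U)\ne v_i(S')$, or $0$ if there is none. It is a function of $(V,S')$. Fix $K=k$ and $r\ge1$.

- The event $\hat K\le k-r$ requires $r$ fair bits to match given values, so its probability is at most $2^{-r}$.
- Since $v_i(S')=v_i(S)$, the event $\hat K\ge k+r$ requires $k+r\le m$ and $\lfloor2U/b_{k+r}\rfloor\ne\lfloor2S/b_{k+r}\rfloor$. By (7), its probability is at most $b_k/b_{k+r}\le2^{-r}$.

Summing over $r$ gives $\mathbb E|\hat K-K|\le2$. By (1), $H(K|VS')\le\ln12$. Substitution in (8) proves the claim. ∎

## APPENDIX C
## PROOF OF LEMMA 3

Write $M=(M_1,M_2)$ and $\mathbf U_i=(U_{1,i},U_{2,i})$. Let $A_i$ consist of Alice's message, local randomness and first $i$ outputs, and define $B_i$ likewise for Bob. Let $G_i$ be the loud input plus $\tau_{Q_i}N_i'$, where the $N_i'$ are fresh standard Gaussians that no terminal sees. Set $G_i=0$ if $d_{Q_i}=\infty$. The auxiliary receiver observes $J_i=(Q_i,G_i)$.

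We have
$$H(M)\le I(M;Z^n)+I(M;J^n|Z^n)+H(M|J^n),\tag{9}$$
$$H(M|J^n)\le I(A_n;B_n|J^n)+H(M|A_n)+H(M|B_n).\tag{10}$$
By Fano's inequality, the last two terms of (10) total at most $\ln4+P_eH(M)$.

*What Eve lacks:* Given $\mathbf U_i$, the variable $J_i$ is independent of $(M,Z^n,J^{i-1})$, because $N_i'$ is never fed back. Hence
$$I(M;J^n|Z^n)\le\sum_iI(\mathbf U_i;J_i|Z_i)\le\sum_i\big(H(Q_i)+I(\mathbf U_i;G_i|Z_iQ_i)\big).$$
For a label with $d_q<\infty$, the difference $Z_i-G_i$ is the quiet input plus $N_{e,i}-\tau_qN_i'$. Therefore
$$I(\mathbf U_i;G_i|Z_i,Q_i=q)\le\mathsf h(Z_i-G_i|Q_i=q)-\tfrac12\ln(2\pi e\tau_q^2)\le e_q.\tag{11}$$

*What the users share:* By the chain rule,
$$\begin{aligned}I(A_i;B_i|J^i)={}&I(A_{i-1};B_{i-1}|J^i)+I(A_{i-1};Y_{2,i}|B_{i-1}J^i)\\&+I(B_i;Y_{1,i}|A_{i-1}J^i).\end{aligned}\tag{12}$$

To bound the first term, observe that $J_i$ is the transcript of a conversation. In round $k=0,1,\dots$, Bob says whether $|U_{2,i}|<s_{k+1}$. If not, Alice says whether $|U_{1,i}|<\omega s_{k+1}$. The first user to answer yes announces its sign, and the other announces $G_i$.

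Let $\Theta$ consist of $J^{i-1}$ and the announcements so far. If Alice computes the next announcement $F$ from $(A_{i-1},\Theta)$ and fresh randomness, then
$$I(A_{i-1};B_{i-1}|\Theta F)\le I(A_{i-1}F;B_{i-1}|\Theta)=I(A_{i-1};B_{i-1}|\Theta).$$
The same holds for Bob. Stopping after round $r$ shows that the labels of level at most $r$ contribute at most $I(A_{i-1};B_{i-1}|J^{i-1})$ to the first term of (12). Letting $r\to\infty$ gives
$$I(A_{i-1};B_{i-1}|J^i)\le I(A_{i-1};B_{i-1}|J^{i-1}).$$

Consider either of the other two terms of (12). An erased output contributes nothing. Otherwise, given all the other variables in the term, the scaled output has law $\mathcal N(u,\nu^2)$. Here $u$ is the sender's input, and $\nu$ is known to the receiver.

Mutual information is at most the average divergence from any law that depends only on the conditioning variables. We use $\mathcal N(\hat u,v+\nu^2)$. If the sender is loud, we take $\hat u=G_i$ and $v=\tau_q^2$. If the sender is quiet, we take the midpoint of its interval as $\hat u$, and $v=d_q^2/4$. The divergence is
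$$\mathsf C\Big(\frac v{\nu^2}\Big)+\frac{(u-\hat u)^2-v}{2(v+\nu^2)}.$$
In both cases the last fraction has nonpositive mean given $\mathbf U_i$. The two terms therefore total at most $\mathbb E(c_{Q_i}-e_{Q_i})$.

Since $I(A_0;B_0)=0$, summing (12) over $i$ yields
$$I(A_n;B_n|J^n)\le\sum_i\mathbb E(c_{Q_i}-e_{Q_i}).$$
Together with (9)–(11), this proves the lemma. ∎
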